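\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\one}{\mathbf1}

\begin{document}

\title[Two-sided estimates of approximation]{Two-sided estimates of approximation\\ of an analytic function of a matrix\\ by a rational interpolant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 30E10, 41A20, 47A25}
\keywords{matrix function, rational interpolation, error estimate, divided difference, spectral set, numerical range, Arnoldi method}

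\begin{abstract}
Let $A$ be a square matrix; $K\subset\mathbb C$ be a convex compact set with non-empty interior; $f$ be analytic near the convex hull of $K\cup\sigma(A)$; and $r=u/v$, $\deg u<N$, interpolate $f$ at $z_1,\dots,z_N\in K$, where $v$ has no zeros among these nodes and the eigenvalues. Put $h=(vf)^{(N)}/N!$ and $Z=[v(A)]^{-1}\prod_j(A-z_j\one)$. We prove that in the spectral norm
\begin{equation*}
\dist\bigl(0,\co h(K)\bigr)\,\lVert Z\rVert\le\lVert f(A)-r(A)\rVert\le\max_K|h|\;\lVert Z\rVert,
\end{equation*}
provided that $K$ contains the numerical range of $A$ and $\sum_j\dist(z_j,\partial K)\ge\frac52\diam K$. Thus the Crouzeix factor 2 is replaced by the best possible factor 1. The same estimate holds in any norm if $K$ is a $C$-spectral set and the sum exceeds an explicit threshold that is logarithmic in $C$. Without these conditions, for all non-collinear nodes and all norms, we replace the bound of Ferus, Kurbatov, and Kurbatova by a convex combination of that bound and a scalar bound not exceeding it; the weight of the former decays exponentially with the depth of the nodes in their convex hull.
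\end{abstract}

\maketitle

\section*{Introduction}
Solutions of linear differential equations and of many other problems are expressed through analytic functions $f(A)$ of a square matrix~\cite{Higham}. In calculations, $f$ is often replaced by a rational function $r=u/v$, $\deg u<N$, which interpolates it at some nodes $z_1,\dots,z_N$. We set
\begin{equation*}
\Omega(z)=\prod_{j=1}^N(z-z_j),\qquad Z=\Omega(A)[v(A)]^{-1},\qquad h=\frac{(vf)^{(N)}}{N!}.
\end{equation*}
Ferus, Kurbatov, and Kurbatova~\cite[Theorem 11, Corollary 14]{FKK} showed that, for $f$ analytic near the convex hull of the nodes and the spectrum, and for any norm,
\begin{equation}\label{e:FKK}
\lVert f(A)-r(A)\rVert\le E:=\max_{\substack{t\in[0,1]\\\mu\in\co\{z_1,\dots,z_N\}}}\bigl\lVert h\bigl((1-t)\mu\one+tA\bigr)Z\bigr\rVert.
\end{equation}
The polynomial case goes back to~\cite{KK,Mathias}. If $A$ is not normal, the matrices in~\eqref{e:FKK} can be much larger than the values of $h$. The usual remedy is to take a convex set $K$ containing the nodes and the numerical range. In the spectral norm this gives
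\begin{equation}\label{e:two}
\lVert f(A)-r(A)\rVert\le2M\lVert Z\rVert,\qquad M=\max_K|h|.
\end{equation}
The factor 2 comes from the recent proofs of Crouzeix's conjecture~\cite{Jin,LS}; it supersedes $1+\sqrt2$ from~\cite{CP} and the factor 11.08 used in~\cite{FKK}. In Crouzeix's inequality itself it cannot be lowered.

In this paper, we show that the interpolation error is far less sensitive to non-normality than~\eqref{e:FKK} and~\eqref{e:two} suggest, and we also estimate it from below. Let $K$ be a convex compact set with non-empty interior and diameter $D$ that contains the nodes, and let $f$ be analytic near $\co(K\cup\sigma(A))$. Let $a$ be the arithmetic mean of the nodes. We measure the \emph{depth} of the nodes in $K$ by
\begin{equation}\label{e:Theta}
\Theta=\max\Bigl\{\sum_{j=1}^N\dist(z_j,\partial K),\ \frac{N\dist(a,\partial K)^2}{2D}\Bigr\}.
\end{equation}
It grows linearly in $N$ as long as $a$ stays away from $\partial K$, even if all the nodes lie on $\partial K$. Let $m=\dist(0,\co h(K))$ and $L=\max\{D,\lVert A-a\one\rVert\}$. Here we state the results for an operator norm; other norms are covered below as well. Theorem~\ref{t:main} asserts that, with $q=e^{-\Theta/(4L)}$,
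\begin{equation*}
(1-q)m\lVert Z\rVert-qE\le\lVert f(A)-r(A)\rVert\le(1-q)M\lVert Z\rVert+qE.
\end{equation*}
For non-collinear nodes one can take their convex hull for $K$. Then the assumptions on $f$ are those of~\eqref{e:FKK}, and the upper bound is strictly less than $E$ unless the maximum in~\eqref{e:FKK} is attained at $t=0$ (Corollary~\ref{c:FKK}). The gain over both~\eqref{e:FKK} and~\eqref{e:two} can be exponential in the order of $A$ (Example~\ref{ex:gain}).

If the depth is large enough, the term $E$ disappears altogether:
\begin{equation}\label{e:intro}
m\lVert Z\rVert\le\lVert f(A)-r(A)\rVert\le M\lVert Z\rVert.
\end{equation}
This is the estimate that one has for a number in place of $A$. Both inequalities become equalities when $h$ is constant; the left one is informative only when $0\notin\co h(K)$. We prove~\eqref{e:intro} in any norm if $K$ is a $C$-spectral set and $\Theta\ge6L\ln(5C)$ (Theorem~\ref{t:any}), and in the spectral norm if $K$ contains the numerical range and $\Theta\ge\frac52D$ (Corollary~\ref{c:W}). The latter result is a special case of Theorem~\ref{t:Euclid}, whose threshold $C+1/C$ is exact for general $C$-spectral sets with $C>1$. For the numerical range we only locate the best threshold in that theorem between $2$ and $5/2$.

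Upper bounds without the Crouzeix factor are known for Krylov approximations of the exponential and the $\varphi$-functions of a dissipative matrix, see~\cite{JAK} and~\cite[Corollary 4]{Jawecki}; they rest on the inequality $\lVert e^{tA}\rVert_2\le1$. Saad~\cite{Saad} proposed a scalar multiple of $\Omega(A)b$ as an approximation to the Arnoldi error. Bounds based on contour integrals can be found in~\cite{Simunec}, and sharp near-optimality bounds for Stieltjes functions of positive definite matrices in~\cite{ChenPersson}. Our method is to regard the remainder as an analytic function of the \emph{nodes} and to apply the Schwarz lemma to all of them simultaneously.

Section~\ref{s:notation} collects notation and known facts. In Section~\ref{s:dd}, we establish three properties of divided differences. The estimates are proved in Sections~\ref{s:estimate} and~\ref{s:range} and applied to the Arnoldi method in Section~\ref{s:Arnoldi}. In Section~\ref{s:examples}, we test their accuracy on examples.

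\section{Notation and known facts}\label{s:notation}
We write $\one$ for the identity matrix, $\sigma(A)$ for the spectrum, $\co$ for the convex hull, and $\mathbb D$ for the open unit disc. The symbol $\lVert\cdot\rVert_2$ stands for the Euclidean norm and for the spectral norm. The \emph{numerical range} is $W(A)=\{x^HAx:\lVert x\rVert_2=1\}$.

From now on, $\lVert\cdot\rVert$ is a submultiplicative norm on $\mathbb C^{n\times n}$ with $\lVert\one\rVert=1$. The error is measured by a seminorm $p$ that is \emph{compatible} with it:
\begin{equation*}
p(BB')\le\lVert B\rVert\,p(B'),\qquad B,B'\in\mathbb C^{n\times n}.
\end{equation*}
Every norm $p$ on $\mathbb C^{n\times n}$ is admissible, since one can put $\lVert B\rVert=\max_{p(B')=1}p(BB')$. The seminorm $p(B)=\lVert Bb\rVert_2$, $b\in\mathbb C^n$, is compatible with $\lVert\cdot\rVert_2$.

A compact set $X\supseteq\sigma(A)$ is called \emph{$C$-spectral} for $A$ if $\lVert F(A)\rVert\le C\max_X|F|$ for all $F$ analytic near $X$. Necessarily $C\ge1$. By Cauchy's formula, any compact set containing $\sigma(A)$ in its interior is $C$-spectral for some $C$.

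\begin{theorem}[{\cite{Jin}, \cite[Theorem 3]{LS}}]\label{t:Crouzeix}
In the spectral norm, $W(A)$ is a $2$-spectral set for $A$.
\end{theorem}

For a convex compact set $Q\subset\mathbb C$ and $z\in Q$, we put $\delta_Q(z)=\dist(z,\partial Q)$. This is the least distance from $z$ to a supporting line of $Q$. Hence $\delta_Q$ is concave on $Q$ and Lipschitz with constant 1.

The next statement is the standard proof of Bohr's inequality; see~\cite{Aizenberg} for convex ranges and~\cite{Dixon} for the use of that inequality in Banach algebras.

\begin{proposition}\label{p:Bohr}
Let an analytic function $F$ map $\mathbb D$ into a convex compact set $Q$, and let $\lVert B\rVert\le x<1$. Then $|F'(0)|\le2\delta_Q(F(0))$ and
\begin{equation*}
\lVert F(B)-F(0)\one\rVert\le\frac{2x}{1-x}\,\delta_Q(F(0)).
\end{equation*}
\end{proposition}
\begin{proof}
After a rotation and a shift, $\Real F\ge0$ and $\Real F(0)=\delta_Q(F(0))$. By Carath\'eodory's inequality, $|F^{(k)}(0)|/k!\le2\Real F(0)$ for $k\ge1$. It remains to sum the Taylor series.
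\end{proof}

Throughout the paper we make the following \emph{standing assumptions}.
\begin{itemize}
\item[(i)] $A\in\mathbb C^{n\times n}$; $K\subset\mathbb C$ is a convex compact set with non-empty interior; the nodes $z_1,\dots,z_N$ belong to $K$ and may coincide.
\item[(ii)] $f$ is analytic on a convex open set $U\supset K\cup\sigma(A)$.
\item[(iii)] $u$ and $v$ are polynomials, $\deg u<N$, $v$ vanishes neither at the nodes nor on $\sigma(A)$, and $r=u/v$ interpolates $f$ at the nodes with multiplicities.
\end{itemize}
The symbols $\Omega$, $Z$, $h$, $D$, $a$, $L$, and $\Theta$ have the same meaning as in the Introduction. We also put
\begin{gather*}
Y=\co h(K),\qquad m=\min_{y\in Y}|y|,\qquad M=\max_{y\in Y}|y|=\max_K|h|,\\
E=\max_{\substack{t\in[0,1]\\\mu\in\co\{z_1,\dots,z_N\}}}p\Bigl(h\bigl((1-t)\mu\one+tA\bigr)Z\Bigr).
\end{gather*}

For an interior point $z$ of $K$, the \emph{conformal radius} is $\rho(z)=|\psi'(0)|$, where $\psi$ is a conformal map of $\mathbb D$ onto the interior of $K$ with $\psi(0)=z$. On $\partial K$ we set $\rho=0$. The Schwarz lemma gives $\rho\ge\delta_K$.

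\section{Divided differences}\label{s:dd}
Let $\Delta=\{t\in\mathbb R^N:t_j\ge0,\ \sum_jt_j\le1\}$, and let $\nu$ be the Lebesgue measure on $\Delta$ normalized by $\nu(\Delta)=1$. Sums over $j$ run from 1 to $N$, and $t_0=1-\sum_jt_j$. For $w\in U^N$ and $\lambda\in U$, we define
\begin{equation}\label{e:H}
H(w,\lambda)=\int_\Delta h\Bigl(t_0\lambda+\sum_jt_jw_j\Bigr)\,d\nu(t).
\end{equation}
The function $H$ is analytic and maps $K^{N+1}$ into $Y$. By the Hermite--Genocchi formula~\cite[formula (52)]{deBoor}, it is the divided difference $(vf)[w_1,\dots,w_N,\lambda]$. The matrix $H(w,A)$ is obtained by substituting $A$ for $\lambda$, which may be done under the integral sign.

\begin{theorem}[{\cite[Theorem 10]{FKK}}]\label{t:identity}
One has $f(A)-r(A)=TZ$, where $T=H(z,A)$ and $z=(z_1,\dots,z_N)$.
\end{theorem}

First we show that the nodes can be moved inside their convex hull.

\begin{proposition}\label{p:bary}
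The matrix $T$ is the arithmetic mean of finitely many matrices $H(w,A)$ such that
\begin{equation}\label{e:deep}
w_1,\dots,w_N\in\co\{z_1,\dots,z_N\},\qquad\sum_j\delta_K(w_j)\ge\Theta.
\end{equation}
\end{proposition}
\begin{proof}
If the maximum in~\eqref{e:Theta} is attained at the first entry, we take $w=z$. Otherwise we use the barycentric subdivision. For a permutation $\pi$, put
\begin{equation*}
w^\pi_k=\frac{z_{\pi(1)}+\dots+z_{\pi(k)}}k,\qquad k=1,\dots,N.
\end{equation*}
The linear substitution $t_{\pi(j)}=\sum_{k=j}^Ns_k/k$ maps $\Delta$ bijectively onto its part where $t_{\pi(1)}\ge\dots\ge t_{\pi(N)}$. It satisfies $t_0=s_0$ and $\sum_jt_jz_j=\sum_js_jw_j^\pi$. These $N!$ parts have equal measure and cover $\Delta$ with overlaps of measure zero. Therefore $T=\frac1{N!}\sum_\pi H(w^\pi,A)$.

For $k<N$ we have $a=\frac kNw_k^\pi+\frac{N-k}Nw'$, where $w'\in K$ is the mean of the other nodes; also $w_N^\pi=a$. Hence $|w_k^\pi-a|\le(N-k)D/N$. Since $d=\delta_K(a)\le D$,
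\begin{equation*}
\sum_{k=1}^N\delta_K(w_k^\pi)\ge\sum_{i=0}^{N-1}\Bigl(d-\frac{iD}N\Bigr)_+\ge\int_0^N\Bigl(d-\frac{xD}N\Bigr)_+dx=\frac{Nd^2}{2D}.\qedhere
\end{equation*}
\end{proof}

The next proposition is the key step. If the nodes are deep, $H(w,\cdot)$ is almost constant up to the boundary of $K$, however irregular $h$ is there.

\begin{proposition}\label{p:Schwarz}
Let $w\in K^N$ and $X\subseteq K$. Let positive numbers $R_j$ satisfy $|\lambda-w_j|\le R_j$ for $\lambda\in X$, and let $0<S\le\sum_j\rho(w_j)/R_j$. Put $\phi=H(w,\cdot)$. Then there is a point $c\in\co\{\phi(w_1),\dots,\phi(w_N)\}$ such that
\begin{equation}\label{e:S1}
S\,|\phi(\lambda)-c|\le2\delta_Y(\phi(\lambda)),\qquad\lambda\in X.
\end{equation}
If $M\le1$, then also
\begin{equation}\label{e:S2}
S\,|\phi(\lambda)-c|\le1-|\phi(\lambda)|^2,\qquad\lambda\in X.
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $S=\sum_j\rho(w_j)/R_j$. We set
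\begin{equation*}
c=\frac1S\sum_j\frac{\rho(w_j)}{R_j}\,\phi(w_j).
\end{equation*}
Fix $\lambda\in X$ and denote by $H_j$ the derivative of $H$ with respect to its $j$-th argument at $(w,\lambda)$. Differentiation doubles a node: $H_j=(vf)[w_1,\dots,w_N,w_j,\lambda]$. So the recurrence for divided differences gives
\begin{equation*}
\phi(\lambda)-\phi(w_j)=(\lambda-w_j)H_j.
\end{equation*}
Consequently,
\begin{equation}\label{e:S3}
S\,|\phi(\lambda)-c|\le\sum_j\rho(w_j)|H_j|.
\end{equation}

Now we argue as in the Schwarz lemma for the polydisc. For an interior node $w_j$, let $\psi_j$ be a conformal map of $\mathbb D$ onto the interior of $K$ with $\psi_j(0)=w_j$, rotated so that $\psi_j'(0)H_j\ge0$. For $w_j\in\partial K$, let $\psi_j\equiv w_j$. The function
\begin{equation*}
F(\zeta)=H\bigl(\psi_1(\zeta),\dots,\psi_N(\zeta),\lambda\bigr)
\end{equation*}
maps $\mathbb D$ into $Y$. We have $F(0)=\phi(\lambda)$, and $F'(0)$ equals the right-hand side of~\eqref{e:S3}. Thus~\eqref{e:S1} follows from Proposition~\ref{p:Bohr}, and~\eqref{e:S2} from the Schwarz--Pick inequality $|F'(0)|\le1-|F(0)|^2$.
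\end{proof}

Finally, we separate the small corner of $\Delta$ in which the matrix argument matters.

\begin{proposition}\label{p:corner}
Let $w$ satisfy~\eqref{e:deep}, and let $\gamma>1$. Put
\begin{equation*}
\alpha_j=\frac{\delta_K(w_j)}{\gamma L},\qquad\Delta_\gamma=\Bigl\{t\in\Delta:t_0\ge\sum_j\alpha_jt_j\Bigr\}.
\end{equation*}
\begin{itemize}
\item[(a)] One has $\nu(\Delta_\gamma)\le e^{-\Theta/((\gamma+1)L)}$.
\item[(b)] The part of integral~\eqref{e:H} taken over $\Delta_\gamma$ equals $\nu(\Delta_\gamma)H(\widetilde w(\lambda),\lambda)$, where $\widetilde w_j(\lambda)=w_j+\frac{\alpha_j}{1+\alpha_j}(\lambda-w_j)$.
\item[(c)] For $t\in\Delta\setminus\Delta_\gamma$ and $y_t=t_0a+\sum_jt_jw_j$, one has
\begin{equation*}
\Bigl\lVert h\Bigl(t_0A+\sum_jt_jw_j\one\Bigr)-h(y_t)\one\Bigr\rVert\le\frac2{\gamma-1}\,\delta_Y(h(y_t)).
\end{equation*}
\end{itemize}
\end{proposition}
\begin{proof}
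The set $\Delta_\gamma$ is the simplex $t_j\ge0$, $\sum_j(1+\alpha_j)t_j\le1$. The substitution $t_j=s_j/(1+\alpha_j)$, $s\in\Delta$, proves (b) and shows that $\nu(\Delta_\gamma)=\prod_j(1+\alpha_j)^{-1}$. Since $\delta_K\le L$,
\begin{equation*}
\ln(1+\alpha_j)\ge\frac{\alpha_j}{1+\alpha_j}\ge\frac{\delta_K(w_j)}{(\gamma+1)L},
\end{equation*}
which yields (a).

Let $t\notin\Delta_\gamma$. By concavity, $\delta_K(y_t)\ge\sum_jt_j\delta_K(w_j)>\gamma Lt_0$. We obtain (c) from Proposition~\ref{p:Bohr} with
\begin{equation*}
F(\zeta)=h\bigl(y_t+\delta_K(y_t)\zeta\bigr),\qquad B=\frac{t_0(A-a\one)}{\delta_K(y_t)},\qquad x=\frac1\gamma.\qedhere
\end{equation*}
\end{proof}

\section{The estimates}\label{s:estimate}
In this section, the norm and the compatible seminorm $p$ are arbitrary. We use the set
\begin{equation*}
\mathcal M=\bigl\{B\in\mathbb C^{n\times n}:\lVert B-c\one\rVert\le\delta_Y(c)\text{ for some }c\in Y\bigr\}.
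\end{equation*}

\begin{proposition}\label{p:M}
The set $\mathcal M$ is compact and convex. For $B\in\mathcal M$, one has $m\,p(Z)\le p(BZ)\le M\,p(Z)$.
\end{proposition}
\begin{proof}
The first assertion holds because $\delta_Y$ is continuous and concave on the convex compact set $Y$. If $\lVert B-c\one\rVert\le\delta_Y(c)$, then $p(BZ)$ differs from $|c|\,p(Z)$ by at most $\delta_Y(c)\,p(Z)$. The closed disc with center $c$ and radius $\delta_Y(c)$ lies in $Y$. Hence $|c|+\delta_Y(c)\le M$ and $(|c|-\delta_Y(c))_+\ge m$.
\end{proof}

\begin{theorem}\label{t:main}
Let assumptions {\rm(i)--(iii)} hold, and let $q=e^{-\Theta/(4L)}$. Then
\begin{equation}\label{e:main}
(1-q)\,m\,p(Z)-qE\le p\bigl(f(A)-r(A)\bigr)\le(1-q)\,M\,p(Z)+qE.
\end{equation}
\end{theorem}
\begin{proof}
Consider the closed convex set $\mathcal E=\{B:p(BZ)\le E\}$. Let $w$ satisfy~\eqref{e:deep}. By the definition of $E$, the integrand $h(t_0A+\sum_jt_jw_j\one)$ of $H(w,A)$ belongs to $\mathcal E$ for all $t\in\Delta$. By Proposition~\ref{p:corner} with $\gamma=3$, it belongs to $\mathcal M$ outside a set of measure at most $q$. We enlarge this set to a set of measure exactly $q$ and integrate over it and over its complement. This gives
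\begin{equation*}
H(w,A)\in(1-q)\mathcal M+q\mathcal E.
\end{equation*}
The set on the right is convex, so it contains $T$ by Proposition~\ref{p:bary}. Now~\eqref{e:main} follows from Theorem~\ref{t:identity}, Proposition~\ref{p:M}, and the triangle inequality.
\end{proof}

\begin{corollary}\label{c:FKK}
Let the nodes be non-collinear, $f$ be analytic near the convex hull of the nodes and $\sigma(A)$, and {\rm(iii)} hold. Then~\eqref{e:main} is true for $K=\co\{z_1,\dots,z_N\}$, and $q<1$. The right-hand side of~\eqref{e:main} does not exceed $E$. It equals $E$ only if the maximum defining $E$ is attained at $t=0$.
\end{corollary}
\begin{proof}
The mean $a$ is an interior point of $K$, whence $\Theta>0$. The number $M\,p(Z)$ is the maximum defining $E$ restricted to $t=0$.
\end{proof}

\begin{remark}
Corollary~\ref{c:FKK} strengthens both norm forms~\cite[Corollaries 13 and 14]{FKK} of the main estimate of~\cite{FKK}. That estimate is also stated for an arbitrary linear functional $\xi$. A bound by a multiple of $|\xi(Z)|$ is impossible in that generality, since $\xi$ may vanish at $Z$ and not at $TZ$. For collinear nodes, $K$ must be taken larger than their convex hull, and then $M\,p(Z)$ may exceed $E$.
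\end{remark}

\begin{theorem}\label{t:any}
Let assumptions {\rm(i)--(iii)} hold, $K$ be a $C$-spectral set for $A$, and
\begin{equation}\label{e:log}
\Theta\ge6L\ln(5C).
\end{equation}
Then
\begin{equation}\label{e:one}
m\,p(Z)\le p\bigl(f(A)-r(A)\bigr)\le M\,p(Z).
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{t:identity} and Propositions~\ref{p:bary} and~\ref{p:M}, it is enough to prove that $H(w,A)\in\mathcal M$ for every $w$ satisfying~\eqref{e:deep}. Put $\phi=H(w,\cdot)$ and $\eta=\delta_Y(\phi(a))$. We show that $\lVert\phi(A)-\phi(a)\one\rVert\le\eta$.

Since $\Theta/D\ge6\ln5>8$, Proposition~\ref{p:Schwarz} applies with $X=K$, $R_j=D$, and $S=8$. Using~\eqref{e:S1} at $\lambda\in K$ and at $a$, we get
\begin{equation*}
|\phi(\lambda)-\phi(a)|\le\tfrac14\bigl(\delta_Y(\phi(\lambda))+\eta\bigr)\le\tfrac14\bigl(|\phi(\lambda)-\phi(a)|+2\eta\bigr).
\end{equation*}
Therefore
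\begin{equation}\label{e:osc}
|\phi(\lambda)-\phi(a)|\le\tfrac23\eta,\qquad\delta_Y(\phi(\lambda))\le\tfrac53\eta,\qquad\lambda\in K.
\end{equation}

Next we take $\gamma=5$ in Proposition~\ref{p:corner} and write $\phi=\phi_0+\nu(\Delta_5)\phi_1$. Here $\phi_0$ is the integral over $\Delta\setminus\Delta_5$, $\phi_1(\lambda)=H(\widetilde w(\lambda),\lambda)$, and $\nu(\Delta_5)\le1/(5C)$ by~\eqref{e:log}. Part (c) and Jensen's inequality give
\begin{equation}\label{e:phi0}
\lVert\phi_0(A)-\phi_0(a)\one\rVert\le\frac12\int_\Delta\delta_Y(h(y_t))\,d\nu(t)\le\frac\eta2.
\end{equation}

For $\lambda\in K$ we have $|\widetilde w_j(\lambda)-w_j|\le\alpha_jD\le\delta_K(w_j)/5$. So the function $\zeta\mapsto H\bigl(w+5\zeta(\widetilde w(\lambda)-w),\lambda\bigr)$ maps $\mathbb D$ into $Y$. Its values at $0$ and $1/5$ are $\phi(\lambda)$ and $\phi_1(\lambda)$. The scalar case of Proposition~\ref{p:Bohr} yields $|\phi_1(\lambda)-\phi(\lambda)|\le\frac12\delta_Y(\phi(\lambda))$. Together with~\eqref{e:osc}, this implies
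\begin{equation*}
|\phi_1(\lambda)-\phi_1(a)|\le\tfrac56\eta+\tfrac23\eta+\tfrac12\eta=2\eta,\qquad\lambda\in K.
\end{equation*}
The function $\phi_1$ is analytic on $U$, and $K$ is $C$-spectral. Hence $\lVert\phi_1(A)-\phi_1(a)\one\rVert\le2C\eta$. In view of~\eqref{e:phi0},
\begin{equation*}
\lVert\phi(A)-\phi(a)\one\rVert\le\frac\eta2+\frac{2C\eta}{5C}\le\eta.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{c:large N}
Let $\sigma(A)$ lie in the interior of $K$, and let $d>0$. There is a number $N_0$, depending only on $A$, $K$, $d$, and the norm, such that~\eqref{e:one} holds under {\rm(i)--(iii)} whenever $N\ge N_0$ and $\delta_K(a)\ge d$.
\end{corollary}
\begin{proof}
The set $K$ is $C$-spectral for some $C$, the number $L$ is bounded uniformly in $a\in K$, and $\Theta\ge Nd^2/(2D)$.
\end{proof}

\section{Spectral norm and numerical range}\label{s:range}
In this section, $\lVert\cdot\rVert=\lVert\cdot\rVert_2$, and $p$ is any seminorm compatible with it.

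\begin{theorem}\label{t:Euclid}
Let assumptions {\rm(i)--(iii)} hold, and let $X\subseteq K$ be a $C$-spectral set for $A$ in the spectral norm. Take positive numbers $R_j\ge\max_{\lambda\in X}|\lambda-z_j|$ and put
\begin{equation*}
S=\max\Bigl\{\sum_j\frac{\rho(z_j)}{R_j},\ \frac\Theta D\Bigr\}.
\end{equation*}
\begin{itemize}
\item[(a)] If $S\ge C+1/C$, then $W(T)\subseteq Y$ and estimate~\eqref{e:one} holds.
\item[(b)] If $S>0$ and a number $\varkappa\ge1$ satisfies
\begin{equation}\label{e:kappa}
S+\sqrt{8(\varkappa^2-1)}\ge\varkappa\,(C+1/C),
\end{equation}
then $\lVert T\rVert_2\le\varkappa M$, and so $p\bigl(f(A)-r(A)\bigr)\le\varkappa M\,p(Z)$.
\end{itemize}
\end{theorem}

The expression $C+1/C$ is familiar from the relation between spectral sets and numerical radii~\cite{BCK,DPW}. As in~\cite{BCK}, it arises from a fractional linear map.

\begin{proof}
We begin with (b). The case of constant $h$ is trivial, so let $h$ be non-constant and $M=1$. If $S=\sum_j\rho(z_j)/R_j$, we put $w=z$. Otherwise $w$ is any of the tuples from Proposition~\ref{p:bary}, and we replace all $R_j$ by $D$. In both cases, it suffices to prove that $\lVert\phi(A)\rVert_2\le\varkappa$ for $\phi=H(w,\cdot)$, and~\eqref{e:S2} gives
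\begin{equation*}
\Phi(\phi(\lambda))\le1,\quad\lambda\in X,\qquad\text{where }\Phi(y)=|y|^2+S|y-c|.
\end{equation*}
Some $w_j$ is an interior point of $K$, and $|h|<1$ in the interior. Hence $|\phi|<1$ on $K$, and $|c|<1$. Multiplying $h$ by a unimodular constant, we may assume that $0\le c<1$.

We enclose the set $\{\Phi\le1\}$ in a disc. Since $\Phi(c)<1<\Phi(\pm1)$, there are real numbers $x$ and $\tau$ such that
\begin{equation*}
-1<x-\tau<c<x+\tau<1,\qquad\Phi(x-\tau)=\Phi(x+\tau)=1.
\end{equation*}
Adding the two equations, we find
\begin{equation}\label{e:disc}
x^2+\tau^2+S\tau=1.
\end{equation}
Let $Q$ be the closed disc with center $x$ and radius $\tau$. On $\partial Q$, both $|y|^2$ and $|y-c|^2$ are affine functions of $\Real y$. So there $\Phi$ is a concave function of $\Real y$ equal to 1 at the ends of its interval, and thus $\Phi\ge1$ on $\partial Q$. As $\Phi$ is convex on $\mathbb C$ and $\Phi(c)<1$, we have $\Phi>1$ outside $Q$. Hence $\phi(X)\subseteq Q$.

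An automorphism $\chi$ of $\mathbb D$ with real coefficients maps $\varkappa^{-1}Q$ onto a disc $\{|y|\le s\}$, $s<1$. It preserves the pseudohyperbolic distance between the ends of the real diameter:
\begin{equation*}
\frac{2s}{1+s^2}=\frac{2\varkappa\tau}{\varkappa^2-x^2+\tau^2}.
\end{equation*}
By~\eqref{e:disc}, the inequality of arithmetic and geometric means, and~\eqref{e:kappa},
\begin{equation*}
s+\frac1s=\frac1\varkappa\Bigl(\frac{\varkappa^2-1}\tau+2\tau+S\Bigr)\ge\frac{\sqrt{8(\varkappa^2-1)}+S}\varkappa\ge C+\frac1C.
\end{equation*}
So $s\le1/C$. Since $X$ is $C$-spectral, $\lVert\chi(\phi(A)/\varkappa)\rVert_2\le1$. Von Neumann's inequality says that the closed unit disc is 1-spectral for a contraction. Applied to $\chi^{-1}$, it gives $\lVert\phi(A)\rVert_2\le\varkappa$.

To prove (a), we take $\varkappa=1$, which gives the right inequality in~\eqref{e:one}. The above argument is valid for any function analytic on $U$ in place of $h$, since any such function is an $N$-th derivative. Applying it to $h-\omega$, we obtain
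\begin{equation*}
\lVert T-\omega\one\rVert_2\le\max_{y\in Y}|y-\omega|,\qquad\omega\in\mathbb C.
\end{equation*}
Thus $W(T)$ lies in every closed disc containing $Y$, and the intersection of these discs is $Y$. In particular, $\lVert Tb\rVert_2\ge m\lVert b\rVert_2$ for all $b$. If $m>0$, then $\lVert T^{-1}\rVert_2\le1/m$, whence $m\,p(Z)\le p(TZ)$.
\end{proof}

\begin{corollary}\label{c:W}
Let {\rm(i)--(iii)} hold and $W(A)\subseteq K$. If $\Theta\ge\frac52D$, that is, if
\begin{equation*}
\sum_j\dist(z_j,\partial K)\ge\frac52D\qquad\text{or}\qquad N\dist(a,\partial K)^2\ge5D^2,
\end{equation*}
then $W(T)\subseteq Y$ and estimate~\eqref{e:one} holds. If $\Theta/D$ is at least $2$, $3/2$, or $1$, then the upper estimate in~\eqref{e:one} holds with the additional factor $1.02$, $1.1$, or $1.26$, respectively.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:Crouzeix}, we can take $X=W(A)$ and $C=2$ in Theorem~\ref{t:Euclid}. The three listed pairs $(S,\varkappa)$ satisfy~\eqref{e:kappa}.
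\end{proof}

The factor 1 does not depend on the solution of Crouzeix's conjecture: the constant $1+\sqrt2$ from~\cite{CP} leads to~\eqref{e:one} for $\Theta\ge2\sqrt2\,D$.

The condition on the nodes can be traded for a small enlargement of $K$.

\begin{corollary}\label{c:nbhd}
Let the nodes be arbitrary, and let $R>0$ satisfy $|\lambda-z_j|\le R$ for all $\lambda\in W(A)$ and all $j$. Let $K$ be the closed neighborhood of radius $\frac{5R}{2N}$ of the convex hull of $W(A)$ and the nodes. If {\rm(ii)} and {\rm(iii)} hold, then so does~\eqref{e:one}.
\end{corollary}
\begin{proof}
Here $\rho(z_j)\ge\frac{5R}{2N}$. We apply Theorem~\ref{t:Euclid}(a) with $X=W(A)$, $C=2$, and $R_j=R$.
\end{proof}

\section{One-sided rational Arnoldi method}\label{s:Arnoldi}
Let $K$ be a convex compact set with non-empty interior that contains $W(A)$. Let $b\in\mathbb C^n$, and let $v$ be a polynomial of degree less than $N$ without zeros in $K$. We suppose that the rational Krylov space
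\begin{equation*}
\bigl\{u(A)[v(A)]^{-1}b:\deg u<N\bigr\}
\end{equation*}
has dimension $N$, and that the columns of $V\in\mathbb C^{n\times N}$ form an orthonormal basis of it. The Arnoldi approximation of $f(A)b$ is $Vf(\widehat A)V^Hb$, where $\widehat A=V^HAV$. For the nodes we take the eigenvalues of $\widehat A$ with their algebraic multiplicities; they lie in $W(\widehat A)\subseteq W(A)$. The following facts are standard, see~\cite{Guttel}.

\begin{proposition}\label{p:Arnoldi}
One has $V^HZb=0$, and $Vf(\widehat A)V^Hb=r(A)b$ for every $f$ analytic near $K$.
\end{proposition}
\begin{proof}
Let $b_0=[v(A)]^{-1}b$. By induction, $A^kb_0=V\widehat A^kV^Hb_0$ for $k<N$. Hence $V^HA^kb_0=\widehat A^kV^Hb_0$ for $k\le N$. By the Cayley--Hamilton theorem, $V^HZb=\Omega(\widehat A)V^Hb_0=0$. Further, $V^Hb=v(\widehat A)V^Hb_0$, so $r(A)b=Vu(\widehat A)V^Hb_0=Vr(\widehat A)V^Hb$. Finally, $r(\widehat A)=f(\widehat A)$ by the interpolation conditions.
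\end{proof}

\begin{theorem}\label{t:Arnoldi}
In this setting, let the depth of the eigenvalues of $\widehat A$ in $K$ satisfy $\Theta\ge\frac52D$. Put $\beta=\lVert Zb\rVert_2$. Then for every $f$ analytic near $K$,
\begin{equation*}
m\beta\le\min_{x\in\mathbb C^N}\lVert f(A)b-Vx\rVert_2\le\lVert f(A)b-Vf(\widehat A)V^Hb\rVert_2\le M\beta.
\end{equation*}
On the class of such $f$ with $\max_K|(vf)^{(N)}|\le N!$, the largest error of the Arnoldi method equals $\beta$, and no method with values in the image of $V$ has a smaller worst-case error.
\end{theorem}
\begin{proof}
The right inequality follows from Proposition~\ref{p:Arnoldi} and Corollary~\ref{c:W} with $p(B)=\lVert Bb\rVert_2$. The vector $Zb$ is orthogonal to $r(A)b$ and $Vx$, and $W(T)\subseteq Y$. Therefore
\begin{equation*}
\beta\,\lVert f(A)b-Vx\rVert_2\ge\bigl|(Zb)^H(f(A)b-Vx)\bigr|=\bigl|(Zb)^HTZb\bigr|\ge m\beta^2,
\end{equation*}
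which proves the left inequality. For $f(\lambda)=\lambda^N/v(\lambda)$ we have $m=M=1$, and the last assertion follows.
\end{proof}

\section{Accuracy of the estimates}\label{s:examples}
In all the examples, $v=1$ and $p=\lVert\cdot\rVert=\lVert\cdot\rVert_2$. We specify an entire function $h$ and take for $f$ any solution of $f^{(N)}=N!\,h$. We denote by $J$ the nilpotent Jordan block of order $n\ge2$.

\begin{example}\label{ex:gain}
We compare Theorem~\ref{t:main} with the earlier bounds. Let $A=2J$, $N=48n$, $\Omega(z)=z^N-1$, and $h(z)=2+z^{n-1}$. Let $K$ be the convex hull of the nodes. Then $Z=-\one$, $m\ge1$, $M=3$, and
\begin{equation*}
2^{n-1}\le E\le2^{n-1}+2.
\end{equation*}
Further, $a=0$, $L=2$, and $\Theta\ge\frac N4\cos^2\frac\pi N$, so $q\le4^{-n}$. Theorem~\ref{t:main} gives
\begin{equation*}
\tfrac23\le\lVert f(A)-r(A)\rVert_2\le\tfrac{13}4
\end{equation*}
for all $n$, whereas the right-hand side of~\eqref{e:FKK} is at least $2^{n-1}$. The set $W(A)$ is the disc of radius $2\cos\frac\pi{n+1}$ centered at zero, so the right-hand side of~\eqref{e:two} also grows exponentially.
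\end{example}

\begin{example}\label{ex:log}
The logarithm in~\eqref{e:log} cannot be replaced by a function that is $o(\ln C)$. Let $A=5J$, $N=n$, $\Omega(z)=z^n-1$, and $h(z)=z^{n-1}$. Let $K$ be the closed unit disc. By Cauchy's inequalities, $K$ is $C$-spectral with $C=5^n$. We have $L=5$ and $\Theta=n/4\ge\frac1{50}L\ln(5C)$. For $f(z)=z^{2n-1}/\binom{2n-1}n$, the remainder is $f(z)-r(z)=\Omega(z)z^{n-1}/\binom{2n-1}n$. Therefore
\begin{equation*}
\lVert f(A)-r(A)\rVert_2=5^{n-1}\Big/\binom{2n-1}n\ge\Bigl(\frac54\Bigr)^{n-1}>1=M\lVert Z\rVert_2.
\end{equation*}
\end{example}

\begin{example}\label{ex:threshold}
We examine the threshold in Theorem~\ref{t:Euclid}(a). Fix $k>0$. Let $N$ be even, all the nodes be zero, and
\begin{equation*}
K=\bigl\{z:|\Real z|\le kN+2,\ |\Imag z|\le\pi/2\bigr\},\qquad R_j=kN+1.
\end{equation*}
As $N\to\infty$, these rectangles exhaust a strip whose conformal radius at zero is 2. Hence $\rho(0)\to2$ and $S\to2/k$.

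The matrices below satisfy $A^2=(kN)^2\one$, so $Z=A^N$ is a nonzero multiple of $\one$. Suppose that the upper estimate in~\eqref{e:one} holds for all entire $h$, i.e., $\lVert T\rVert_2\le M$. The functions $h(z)=\exp(-\varepsilon e^z)$, $\varepsilon>0$, are bounded by 1 on $K$. For them, $T=\one-\varepsilon B+O(\varepsilon^2)$ as $\varepsilon\to0$, where
\begin{equation*}
B=g_N(A),\qquad g_N(\lambda)=\int_0^1N(1-t)^{N-1}e^{t\lambda}\,dt.
\end{equation*}
So $B+B^H$ must be positive semidefinite. We give two cases in which it is not.

(a) Let $C>1$, $2/(C+1/C)<k<1$, and
\begin{equation*}
A=kNP,\qquad P=\begin{pmatrix}0&C\\1/C&0\end{pmatrix}.
\end{equation*}
The similarity $\operatorname{diag}(C,1)$ makes $A$ Hermitian, so $X=\{\pm kN\}$ is $C$-spectral. The substitution $t=s/N$ and dominated convergence show that $g_N(\pm kN)\to1/(1\mp k)$. Thus $B\to(\one-kP)^{-1}$. The Hermitian part of $\one-kP$ has the eigenvalue $1-k(C+1/C)/2<0$, and the Hermitian part of the inverse is congruent to it. Hence~\eqref{e:one} fails for large $N$. Since $2/k$ can be arbitrarily close to $C+1/C$, this threshold cannot be lowered for any $C>1$.

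(b) Let $k>1$ and
\begin{equation*}
A=\begin{pmatrix}-kN&1\\0&kN\end{pmatrix}.
\end{equation*}
The set $X=W(A)$ lies within distance $1/2$ of $[-kN,kN]$. The matrix $B$ is triangular, with diagonal entries $g_\pm=g_N(\pm kN)$ and off-diagonal entry $(g_+-g_-)/(2kN)$. Semidefiniteness of $B+B^H$ requires
\begin{equation*}
(g_+-g_-)^2\le16k^2N^2g_+g_-.
\end{equation*}
But $0<g_-<1$, while $g_+\ge\bigl((1-s)e^{ks}\bigr)^N$ for each $s\in(0,1)$, and $(1-s)e^{ks}>1$ for small $s$. Hence~\eqref{e:one} fails for large $N$. So some condition on the nodes is necessary even for $X=W(A)$, and the best threshold for $S$ in this case lies in $[2,5/2]$. We do not know its exact value.

For $k=1.05$, $R=kN+1$, and large $N$, the neighborhood of $W(A)$ of radius $R/N$ is contained in $K$. Therefore the radius $\frac{5R}{2N}$ in Corollary~\ref{c:nbhd} cannot be replaced by $R/N$.
\end{example}

\end{document}
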